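# Which Principal Component Recovers the Signal in Heteroscedastic Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) estimates a one-dimensional subspace by the leading eigenvector of the sample covariance. For samples with $L$ different noise variances, Hong, Balzano and Fessler expressed its asymptotic recovery through the largest root of a rational function that has $L$ real roots. This paper asks what the other roots mean. Together, the roots determine the best recovery attainable by any function of the sample covariance. When there are more samples than dimensions, at most one principal component is informative, however many noise levels are present. Its eigenvalue is the most isolated one and need not be the largest. We also find the sharp threshold for detecting the signal from the sample covariance, proving contiguity below it by coupling two singular value diffusions. As the signal grows, recovery can become possible and then impossible again $L-1$ times, while detection remains possible.

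## I. Introduction

Given samples $y_1,\dots,y_n\in\mathbb R^d$, PCA forms the rescaled sample covariance

$$
\mathbf S=\frac1d\sum_{i=1}^n y_iy_i^T
$$

and returns its leading eigenvector. For identically distributed centered Gaussian samples, $\mathbf S$ is a sufficient statistic. For heteroscedastic samples it is not. PCA can then fail for two reasons: it may choose the wrong eigenvector, or forming $\mathbf S$ may already have destroyed the information.

Building on [4], Hong, Balzano and Fessler [1] found the asymptotic recovery of the leading eigenvector. Their answer involves two rational functions, $A$ and $B$, evaluated at the largest root of $B$. Their Figure 2 displays the smaller roots, but these do not enter the answer. Later work treats subspaces of higher dimension [2] and optimal weighting of the samples [3].

Eigenvectors in the middle of the spectrum are known to matter when the noise spectrum has gaps. Nadakuditi [5] showed that they can be informative, alone or together with the leading one, computed their overlaps, and noted that a middle eigenvalue can rejoin the bulk as the signal grows. Chapon, Couillet, Hachem and Mestre [6] located the outliers in every gap for the complex Gaussian version of the present model. They allow one outlier per gap and leave open its position in the ordered spectrum. For general rotationally invariant noise, one signal can produce several informative components [7]. For white noise, detection below the spectral threshold is ruled out by analyzing the likelihood ratio [8], [9].

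This paper separates the two reasons for failure. The overlap attached to each root is the one that [5] and the change of variables in [1] suggest. The contributions are: a) a proof that the roots exclude one another, with the exact position of the surviving component; b) the optimal recovery from $\mathbf S$, attained by a rule with no parameters; and c) the sharp threshold for detection from $\mathbf S$. The last cannot be obtained from the likelihood ratio of the samples, because they reveal the signal at strictly smaller amplitudes than $\mathbf S$ does.

Section II states the results and works through an example. Section III proves them. Section IV describes their qualitative consequences, and Section V discusses what remains open.

## II. Main results

We use the model of [1],

$$
y_i=\theta\tilde u z_i+\eta_i\varepsilon_i,
$$

where

- $\theta>0$ is the signal amplitude;
- the entries of $\sqrt d\,\tilde u$, the coefficients $z_i$ and the noise entries $\varepsilon_{ij}$ are independent, with fixed laws $\mathcal F_1,\mathcal F_2,\mathcal F_3$ of mean zero and variance one;
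- $\mathcal F_1$ and $\mathcal F_2$ have all moments, $\mathcal F_3$ has four moments, and the $\varepsilon_{ij}$ come from one infinite array;
- exactly $p_\ell n>0$ of the $\eta_i$ equal $\sigma_\ell$, where $0<\sigma_1<\dots<\sigma_L$ and $\sum_\ell p_\ell=1$.

Limits are taken as $n,d\to\infty$ with $n/d=c>1$ and the $p_\ell$ fixed. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf S$, with orthonormal eigenvectors $\hat u_1,\dots,\hat u_d$. Let $m(x)=\#\{i:\eta_i^2>x\}$.

The functions from [1] are

$$
A(x)=1-c\sum_{\ell=1}^L\frac{p_\ell\sigma_\ell^4}{(x-\sigma_\ell^2)^2},\qquad
B(x)=1-c\theta^2\sum_{\ell=1}^L\frac{p_\ell}{x-\sigma_\ell^2}.
$$

Since $B$ increases between its poles, its roots satisfy $\sigma_1^2<\beta_1<\sigma_2^2<\dots<\sigma_L^2<\beta_L$. Define

$$
r_j=\frac{A(\beta_j)}{\beta_jB'(\beta_j)},\qquad r_*=\max(0,r_1,\dots,r_L).
$$

The theorem of [1] states that $|\tilde u^T\hat u_1|^2\to\max(0,r_L)$.

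**Theorem 1 (At most one informative component).** *At most one root of $B$ satisfies $A(\beta_j)\ge0$. If $A(\beta_j)>0$, set $k=m(\beta_j)+1$. Then, almost surely,*

$$
|\tilde u^T\hat u_k|^2\to r_j,\qquad \max_{i\ne k}|\tilde u^T\hat u_i|^2\to0 .
$$

*If no root has $A(\beta_j)>0$, then $\max_i|\tilde u^T\hat u_i|^2\to0$ almost surely.*

**Theorem 2 (Optimal recovery).** *Let $\hat k$ be an index $i$ that maximizes $\min_{j\ne i}|\lambda_i-\lambda_j|$. Then $|\tilde u^T\hat u_{\hat k}|^2\to r_*$ almost surely. If $\mathcal F_1$ and $\mathcal F_3$ are Gaussian, every unit-norm estimator $f(\mathbf S)$, even one that knows all the model parameters, satisfies*

$$
\limsup\,\mathbb E|\tilde u^Tf(\mathbf S)|^2\le r_* .
$$

Detection is governed by the smallest positive root $\alpha$ of $A$. Define

$$
\theta_*=\Big(c\sum_{\ell=1}^L\frac{p_\ell}{\alpha-\sigma_\ell^2}\Big)^{-1/2};
$$

the sum is positive by Property 1 below. Write $P_\theta$ for the law of $\mathbf S$, so that $P_0$ is its law without signal.

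**Theorem 3 (Detection threshold).** *Let $\mathcal F_1$ and $\mathcal F_3$ be Gaussian.*

*(a) If $\theta<\theta_*$, there is a constant $C$ such that, uniformly over events $\mathcal E$,*

$$
P_\theta(\mathcal E)\le C\sqrt{P_0(\mathcal E)}+o(1),\qquad
P_0(\mathcal E)\le C\sqrt{P_\theta(\mathcal E)}+o(1).
$$

*Thus the two laws are mutually contiguous, and no test based on $\mathbf S$ has both error probabilities tending to zero.*

*(b) If $\theta>\theta_*$ and $\alpha$ is a simple root, then counting the eigenvalues above a suitable fixed level gives a test whose error probabilities both tend to zero.*

The root $\alpha$ is simple unless a local maximum of $A$ is exactly zero.

**Example calculation:** Take $c=10$, $\theta=1$, $p=(0.99,0.01)$ and $\sigma^2=(0.01,99.01)$. This setting is used in [2, Section 2.6] to illustrate the cost of heteroscedasticity. The leading component has recovery $0$, compared with $0.818$ for homoscedastic noise of the same average variance.

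1. Substitution gives
$$
A(x)=1-\frac{0.00099}{(x-0.01)^2}-\frac{980.29801}{(x-99.01)^2},\qquad
B(x)=1-\frac{9.9}{x-0.01}-\frac{0.1}{x-99.01}.
$$
2. The roots of $B$ are $\beta_1\approx9.899$ and $\beta_2\approx99.121$, with $A(\beta_1)\approx0.877$ and $A(\beta_2)<0$.
3. Component number $0.01n+1$ therefore has recovery $r_1\approx0.875$, which exceeds the homoscedastic value.
4. The positive roots of $A$ are approximately $0.0432$, $67.70$ and $130.32$. Finding the amplitude at which each is a root of $B$ gives the following phases.

| Amplitude | Detection from $\mathbf S$ | Informative component |
|---|---|---|
| $\theta<0.058$ | impossible | none |
| $0.058<\theta<2.64$ | possible | number $0.01n+1$ |
| $2.64<\theta<3.55$ | possible | none |
| $\theta>3.55$ | possible | number $1$ |

Tripling the amplitude from $1$ to $3$ lowers the best possible recovery from $0.875$ to $0$.

## III. Proof of main results

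The proof has eight parts. Parts A–D prove Theorem 1 and Theorem 3(b), Part E proves Theorem 2, and Parts F–H prove Theorem 3(a).

### A. Show that the roots exclude one another

Write $v_\ell=\sigma_\ell^2$ and $c_\ell=cp_\ell$, and set

$$
g(x)=\sum_\ell\frac{c_\ell}{x-v_\ell},\qquad
q(x)=\sum_\ell\frac{c_\ell v_\ell}{(x-v_\ell)^2},
$$

$$
\kappa(x)=\frac{xg(x)}c,\qquad
\Lambda(x)=x+\sum_\ell\frac{c_\ell v_\ell x}{x-v_\ell}.
$$

Direct calculation gives $B=1-\theta^2g$, $\Lambda'=A$, and

$$
\Lambda(x)=x\big(1-c+xg(x)\big),\qquad A(x)=1-c+x\big(g(x)-q(x)\big).\tag{1}
$$

The function $A$ decreases from $1$ to $-\infty$ on $(-\infty,v_1)$, with $A(0)=1-c<0$. It is strictly concave between consecutive poles, and it increases from $-\infty$ to $1$ on $(v_L,\infty)$. Hence

$$
\mathcal A=\{x>0:A(x)\ge0\}
$$

consists of at most $L$ closed intervals, the last unbounded, and $\min\mathcal A=\alpha$.

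**Property 1.** *The function $g$ is positive and strictly decreasing on the whole of $\mathcal A$.*

Since $c>1$, (1) gives $g>q>0$ on $\mathcal A$. Take $x<x'$ in $\mathcal A$, possibly on different sides of a pole. By the Cauchy–Schwarz inequality,

$$
\frac{x'g(x')-xg(x)}{x'-x}
=-\sum_\ell\frac{c_\ell v_\ell}{(x-v_\ell)(x'-v_\ell)}
\le\sqrt{q(x)q(x')}<\sqrt{g(x)g(x')}.
$$

If $g(x')\ge g(x)$, the left side would be at least $g(x')\ge\sqrt{g(x)g(x')}$. This contradiction proves the property.

Every root of $B$ has $g=1/\theta^2$, so at most one lies in $\mathcal A$. This is the first assertion of Theorem 1. Moreover, $g<0$ on $(-\infty,0]$, so

$$
\kappa>0\ \text{ on }\{A\ge0\},\qquad
\theta<\theta_*\ \Longrightarrow\ B>0\ \text{ on }\{A\ge0\}.\tag{2}
$$

**Property 2.** *The function $\Lambda$ is strictly increasing on $\{A\ge0\}$.*

This follows from the identity

$$
\frac{\Lambda(x')-\Lambda(x)}{x'-x}
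=\frac{A(x)+A(x')}2+\frac12\sum_\ell c_\ell v_\ell^2\Big(\frac1{x-v_\ell}-\frac1{x'-v_\ell}\Big)^2 .
$$

### B. Express the resolvent in terms of $B$

Let $\mathbf E=[\varepsilon_1,\dots,\varepsilon_n]$, $\mathbf H=\operatorname{diag}(\eta_i)$, $\mathbf X=\mathbf{EH}/\sqrt d$ and $\mathbf N=\mathbf{XX}^T$. We use three known facts.

**(F1)** [14], [15]. The empirical eigenvalue distribution of $\mathbf N$ converges almost surely to a law $\mu$ with compact support in $(0,\infty)$. The function $\psi(\zeta)=[\int(\zeta-t)^{-1}d\mu(t)]^{-1}$ maps the upper half-plane $\mathbb C^+$ into itself and satisfies $\Lambda(\psi(\zeta))=\zeta$. It maps $\mathbb R\setminus\operatorname{supp}\mu$ bijectively onto $\{A>0\}$, with inverse $\Lambda$.

**(F2)** [16], [17]. Suppose $A(x)>0$. Almost surely, for large $d$, a fixed neighborhood of $\Lambda(x)$ contains no eigenvalue of $\mathbf N$. The number of eigenvalues above $\Lambda(x)$ is then $m(x)$ if $x>0$, and $d$ if $x<0$. In particular, $\|\mathbf N\|$ stays bounded.

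**(F3)** [16, Lemma 2.7]. If $\xi$ has i.i.d. entries with mean zero, variance one and eight moments, then $\mathbb E|\xi^T\mathbf M\xi-\operatorname{tr}\mathbf M|^4\le C\|\mathbf M\|_F^4$ for every deterministic matrix $\mathbf M$.

Splitting the data matrix along $z=(z_1,\dots,z_n)^T$ and its orthogonal complement gives

$$
\mathbf S=\mathbf N-aa^T+bb^T,\qquad
a=\frac{\mathbf Xz}{\|z\|},\qquad b=\frac{\theta\|z\|}{\sqrt d}\,\tilde u+a.\tag{3}
$$

Fix $\zeta$ in $\mathbb C^+$ or in $\mathbb R\setminus\operatorname{supp}\mu$. Put $x=\psi(\zeta)$, $\mathbf R=(\zeta-\mathbf N)^{-1}$ and $\mathbf R_0=(\zeta-\mathbf N+aa^T)^{-1}$. Condition on $\mathbf X$, with $\|\mathbf X\|$ bounded. The three quantities

$$
\tilde u^T\mathbf R\tilde u-\tfrac1d\operatorname{tr}\mathbf R,\qquad
\tfrac1n\big(z^T\mathbf X^T\mathbf{RX}z-\operatorname{tr}\mathbf{RN}\big),\qquad
\tilde u^T\mathbf Ra\tag{4}
$$

have fourth moments $O(\|\mathbf R\|^4/d^2)$. For the first two this is (F3), and the third is a linear form in $\tilde u$. Now use $\mathbf{RN}=\zeta\mathbf R-\mathbf I$, (1) and the Borel–Cantelli lemma. Almost surely,

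$$
\tilde u^T\mathbf R\tilde u\to\frac1x,\qquad
\tilde u^T\mathbf Ra\to0,\qquad
1+a^T\mathbf Ra\to\kappa(x).\tag{5}
$$

Here $\kappa(x)\neq0$, by (2) for real $x$ and because $\operatorname{Im}g<0$ on $\mathbb C^+$.

The Sherman–Morrison formula now gives $\tilde u^T\mathbf R_0\tilde u\to1/x$, $\tilde u^T\mathbf R_0a\to0$ and $a^T\mathbf R_0a\to1-1/\kappa(x)$. Therefore

$$
1-b^T\mathbf R_0b\to\frac1{\kappa(x)}-\frac{c\theta^2}x=\frac{B(x)}{\kappa(x)}.\tag{6}
$$

For $\zeta\in\mathbb C^+$, a second application of the formula gives

$$
\tilde u^T(\zeta-\mathbf S)^{-1}\tilde u
=\tilde u^T\mathbf R_0\tilde u+\frac{(\tilde u^T\mathbf R_0b)^2}{1-b^T\mathbf R_0b}
\to\frac1x+\frac{c\theta^2\kappa(x)}{x^2B(x)}=\frac1{xB(x)}.\tag{7}
$$

### C. Count the eigenvalues

**Property 3.** *Suppose $A(x)>0$ and $B(x)\ne0$. Almost surely, for large $d$, the number of eigenvalues of $\mathbf S$ above $\Lambda(x)$ equals that of $\mathbf N$ if $B(x)>0$, and exceeds it by one if $B(x)<0$.*

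Set $\zeta=\Lambda(x)$. By (2) and (5), $1+a^T\mathbf Ra>0$ for large $d$. Thus

$$
\det(\zeta-\mathbf N+t\,aa^T)=\det(\zeta-\mathbf N)\,(1+t\,a^T\mathbf Ra)
$$

does not vanish for $t\in[0,1]$, and subtracting $aa^T$ moves no eigenvalue across $\zeta$. By interlacing, adding $bb^T$ raises the count by zero or one. It raises the count exactly when the determinant changes sign, which happens when $1-b^T\mathbf R_0b<0$. The property follows from (6).

To prove Theorem 3(b), note that $\theta>\theta_*$ means $B(\alpha)<0$. Since $\alpha$ is simple, some $x$ slightly larger than $\alpha$ has $A(x)>0$ and $B(x)<0$. With probability tending to one, the number of eigenvalues above $\Lambda(x)$ is $m(x)$ under $P_0$ and $m(x)+1$ under $P_\theta$. ∎

### D. Find the recovery of every component

As in [10], we read the overlaps from the spectral measure

$$
\nu_d=\sum_i|\tilde u^T\hat u_i|^2\delta_{\lambda_i}.
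$$

Its support stays bounded and its mass tends to one. By (7), it converges weakly, almost surely, to the probability measure $\nu$ with Cauchy transform $1/(\psi B(\psi))$.

Fix $\lambda\in\mathbb R$. As $t\downarrow0$, $\psi(\lambda+it)$ stays bounded, and its limit points form a connected subset of the finite set $\Lambda^{-1}(\lambda)$. It therefore has a limit $x$, and

$$
\nu(\{\lambda\})=\lim_{t\downarrow0}\frac{it}{\psi B(\psi)}
=\lim_{t\downarrow0}\frac{\Lambda(\psi)-\Lambda(x)}{\psi B(\psi)},\qquad \psi=\psi(\lambda+it).
$$

This vanishes unless $x=0$ or $x$ is a root of $B$. The case $x=0$ would give the negative mass $A(0)/B(0)$, so it does not occur. The case $x=\beta_j$ gives mass $r_j$. Conversely, if $A(\beta_j)>0$, then $x=\beta_j$ does occur, at $\lambda=\Lambda(\beta_j)$, by (F1).

Thus $\nu$ has no atoms if $r_*=0$. Otherwise it has exactly one, of mass $r_j=r_*$, at $\rho=\Lambda(\beta_j)$.

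In the second case, apply Property 3 and (F2) at $\beta_j\pm\epsilon$. For every small $\epsilon$, the interval $(\Lambda(\beta_j-\epsilon),\Lambda(\beta_j+\epsilon)]$ eventually contains exactly one eigenvalue, whose index is $k=m(\beta_j)+1$. Letting $\epsilon\downarrow0$ gives $\lambda_k\to\rho$ and $|\tilde u^T\hat u_k|^2\to\nu(\{\rho\})=r_j$.

In either case, suppose that other eigenvectors had overlaps bounded away from zero along a subsequence. Any limit point of their eigenvalues would be an atom of $\nu$. The only possible atom is $\rho$, and only $\lambda_k$ lies near it. This proves Theorem 1. ∎

### E. Show that the most isolated component is optimal

If $r_*=0$, the first assertion of Theorem 2 follows from Theorem 1. If $r_*>0$, Part D shows that $\lambda_k$ stays a fixed distance from all other eigenvalues.

Fix $\epsilon>0$ and apply Property 3 near the finite endpoints of each component of $\{A>0\}$. This shows that every eigenvalue except $\lambda_k$ is eventually within $\epsilon$ of $\operatorname{supp}\mu$. Cover the support by finitely many intervals of radius $\epsilon$ centered on it. By (3), the empirical eigenvalue distribution of $\mathbf S$ converges to $\mu$, so each interval eventually contains at least two eigenvalues. Every eigenvalue except $\lambda_k$ then has a neighbor within $3\epsilon$. Hence $\hat k=k$ for large $d$.

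Now let $\mathcal F_1$ and $\mathcal F_3$ be Gaussian. Set $\mathbf D=\operatorname{diag}(\lambda_i)$ and $w_i=\tilde u^T\hat u_i$. By rotational invariance, $(\tilde u,\mathbf S)$ has the law of $(\mathbf O\boldsymbol\Xi w,\mathbf{ODO}^T)$. Here $\mathbf O$ is a Haar orthogonal matrix, $\boldsymbol\Xi$ is a diagonal matrix of uniform random signs, and $\mathbf O$, $\boldsymbol\Xi$ and $(w,\mathbf D)$ are independent. The estimator does not depend on $\boldsymbol\Xi$, so averaging over the signs gives

$$
\mathbb E|\tilde u^Tf(\mathbf S)|^2
=\mathbb E\sum_iw_i^2\big(\mathbf O^Tf(\mathbf{ODO}^T)\big)_i^2
\le\mathbb E\max_iw_i^2 .
$$

The maximum tends to $r_*$ by Theorem 1. It is bounded by $\|\tilde u\|^2$, which is uniformly integrable. This proves Theorem 2. ∎

### F. Locate the singular values below the threshold

From here to the end of Part H, $\mathcal F_1$ and $\mathcal F_3$ are Gaussian. The plan is to add a small portion of the noise in two stages. The first stage brings the singular values with and without signal to within Euclidean distance $O(d^{-1/2})$. The second stage hides a difference of that size.

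Call a pair of decreasing sequences $s,s'\in\mathbb R^d$ **$K$-regular** if the following holds for every $h\in[d^{-1/10},1/K]$. The indices can be partitioned into blocks of size at least $hd$, on each of which both sequences vary by at most $Kh^{2/3}$. This condition becomes weaker as $K$ increases.

**Property 4.** *Suppose that all real roots of $A$ are simple and that $B>0$ on $\{A\ge0\}$. Let $s$ and $s'$ be distributed as the square roots of the ordered eigenvalues of $\mathbf N$ and $\mathbf S$. There is a $K$ such that, under any coupling, $(s,s')$ is $K$-regular with probability tending to one.*

The support of $\mu$ is a finite union of intervals, which we call bands. Their edges are the values of $\Lambda$ at the real roots of $A$, and these values are distinct by Property 2. The hypotheses of [18, Example 2.8] therefore hold, and all edges and bands are regular in the sense of that paper. We use the following consequences.

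**(F4)** [15], [18, Theorem 3.12]. On each band, the density of $\mu$ is at least a constant times the square root of the distance to the nearest edge. If $\gamma_i$ is defined by $d\cdot\mu((\gamma_i,\infty))=i-\frac12$, then $\max_i|\lambda_i(\mathbf N)-\gamma_i|\le d^{-1/2}$ with probability tending to one.

By (F2), the mass of each band is a multiple of $1/d$. The density bound then shows that the extreme $\gamma_i$ in a band lie within $Cd^{-2/3}$ of its edges, and that

$$
|\gamma_i-\gamma_j|\le C(|i-j|/d)^{2/3}\quad\text{within a band}.\tag{8}
$$

Let $\zeta_d$ lie outside the support, at distance $d^{-1/10}$ from an edge $\Lambda(x_0)$. On the event in (F4), the resolvent at $\zeta_d$ satisfies

$$
\|\mathbf R\|\le2d^{1/10},\qquad
\Big|\tfrac1d\operatorname{tr}\mathbf R-\frac1{\psi(\zeta_d)}\Big|\le Cd^{1/5-1/2}.
$$

Also $\psi(\zeta_d)\to x_0$, and the quantities in (4) still tend to zero in probability. Thus (5) and (6) hold in probability with $x=x_0$. Both $\kappa(x_0)$ and $B(x_0)$ are positive. By the argument of Part C, $\mathbf S$ and $\mathbf N$ have equally many eigenvalues above $\zeta_d$, with probability tending to one.

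Applying this at every edge places each $\lambda_i(\mathbf S)$ within $d^{-1/10}$ of the band containing $\gamma_i$. By (3), we also have $\lambda_{i+1}(\mathbf N)\le\lambda_i(\mathbf S)\le\lambda_{i-1}(\mathbf N)$ whenever these indices exist. Use interlacing when the neighboring index belongs to the same band, and the edge bound otherwise. With probability tending to one,

$$
\max_i|\lambda_i(\mathbf S)-\gamma_i|\le2d^{-1/10}.\tag{9}
$$

For $K$ large and $h\le1/K$, split the indices of each band into consecutive blocks with sizes between $\lceil hd\rceil$ and $2\lceil hd\rceil$. By (F4), (8) and (9), both spectra vary by $O(h^{2/3})$ on each block when $h\ge d^{-1/10}$. So do their square roots, since the support of $\mu$ avoids zero. Each of (F4) and (9) concerns only one marginal law, so the coupling is irrelevant. This proves Property 4.

### G. Couple the two spectra

Assume $\theta<\theta_*$. Take $0<\tau<v_1/2$, and let $\mathbf W_t$ be a $d\times n$ matrix of independent standard Brownian motions, independent of everything else. For $0\le t\le2\tau$, set

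$$
\mathbf X_t=\frac{\mathbf E(\mathbf H^2-2\tau\mathbf I)^{1/2}+\mathbf W_t}{\sqrt d},\qquad
\mathbf X_t'=\mathbf X_t+\frac{\theta\tilde uz^T}{\sqrt d}.
$$

These are the rescaled data matrices without and with signal, for the variances $v_\ell-2\tau+t$. At $t=2\tau$ they have the original laws. If we translate $x$ along with the variances, $B$ is unchanged and $A$ becomes

$$
A_t(x)=1-\sum_\ell\frac{c_\ell(v_\ell-2\tau+t)^2}{(x-v_\ell)^2}.
$$

For small enough $\tau$, we have $B>0$ on $\{A_t\ge0\}$ for every $t\in[0,2\tau]$. Indeed, points with $B\le0$ are bounded, and points with $A_t\ge0$ stay away from the poles. Counterexamples with $\tau\to0$ would therefore have a limit point that violates (2). Fix such a $\tau$.

The function $A_t$ has a multiple real root only if its maximum between two consecutive poles is zero. Each such maximum is strictly decreasing in $t$. Hence Property 4 applies at all but at most $L-1$ times.

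Since $n\ge d+1$, the singular values of each matrix process remain positive and distinct [19]. They solve

$$
\mathrm ds_i=\frac{\mathrm dw_i}{\sqrt d}
+\frac1{2d}\Big[\frac{n-d}{s_i}+\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\Big]\mathrm dt,\tag{10}
$$

where the $w_i$ are independent standard Brownian motions. The drift is locally Lipschitz on $\{s_1>\dots>s_d>0\}$, so solutions are strong and pathwise unique.

Start $s(t)$ and $s'(t)$ from the singular values of $\mathbf X_0$ and $\mathbf X_0'$, and solve (10) for both with the *same* Brownian motions. Each process has the correct marginal law. This coupling comes from the study of universality [11], [12], and the decay estimate below is of the Nash type used in [13].

The difference $\delta=s'-s$ satisfies

$$
\dot\delta_i=-\sum_{j\ne i}\omega^-_{ij}(\delta_i-\delta_j)-\sum_{j\ne i}\omega^+_{ij}(\delta_i+\delta_j)-\frac{n-d}{2d\,s_is_i'}\,\delta_i,
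$$

where the coefficients

$$
\omega^\pm_{ij}=\frac1{2d\,(s_i\pm s_j)(s_i'\pm s_j')}
$$

are positive and symmetric. Pairing the terms $(i,j)$ and $(j,i)$ shows that $\sum_i\varphi(\delta_i)$ is nonincreasing for every smooth, even, convex $\varphi$. Hence both $\|\delta\|_1$ and

$$
\Phi(t)=d\,\|\delta(t)\|_2^2
$$

are nonincreasing.

Mirsky's inequality bounds the $\ell^1$ distance between singular value vectors by the nuclear norm of the difference of the matrices. Thus $\|\delta(0)\|_1\le\theta\|\tilde u\|\|z\|/\sqrt d$. With probability tending to one, and with $M=\theta\sqrt c+1$,

$$
\|\delta(t)\|_1\le M\quad\text{and}\quad\Phi(t)\le dM^2\quad\text{for all }t.\tag{11}
$$

**Property 5.** *There is a constant $\Phi_0$ such that $\Phi(\tau)\le\Phi_0$ with probability tending to one.*

Let $T_K$ be the set of $t\in[0,\tau]$ at which $(s(t),s'(t))$ is $K$-regular with probability tending to one. These measurable sets increase with $K$. By Property 4, their union omits only finitely many times. Fix $K\ge1$ such that $T_K$ has Lebesgue measure at least $2\tau/3$.

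Let $G\subset[0,\tau]$ be the random set of times at which the pair is $K$-regular. Fubini's theorem and dominated convergence give $\mathbb E|T_K\setminus G|\to0$. So $|G|\ge\tau/2$ with probability tending to one. We work on this event and on (11).

Let $t\in G$ and $h\in[d^{-1/10},1/K]$. In the derivative of $\Phi$, keep only the $\omega^-$ terms whose two indices lie in the same block $I$. This gives

$$
\begin{aligned}
\dot\Phi
&\le-\frac1{K^2h^{4/3}}\sum_I\ \sum_{i<j\text{ in }I}(\delta_i-\delta_j)^2\\
&=-\frac1{K^2h^{4/3}}\sum_I\Big[|I|\sum_{i\in I}\delta_i^2-\Big(\sum_{i\in I}\delta_i\Big)^2\Big]
\le-\frac{h\Phi-M^2}{K^2h^{4/3}}.
\end{aligned}
$$

Take $\Phi_0\ge2KM^2$. For large $d$ and $\Phi\ge\Phi_0$, the choice $h(\Phi)=\max(2M^2/\Phi,\,d^{-1/10})$ is admissible. It yields

$$
\dot\Phi\le-\frac{\Phi}{2K^2h(\Phi)^{1/3}},\qquad t\in G.
$$

If $\Phi(\tau)>\Phi_0$, then $\Phi>\Phi_0$ throughout $[0,\tau]$. Integrating, and using $\dot\Phi\le0$ outside $G$, we obtain

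$$
\frac\tau{4K^2}\le\int_{\Phi_0}^{dM^2}h(\phi)^{1/3}\,\frac{\mathrm d\phi}\phi
\le3\Big(\frac{2M^2}{\Phi_0}\Big)^{1/3}+d^{-1/30}\log d .
$$

This is false for a sufficiently large constant $\Phi_0$ and all large $d$, which proves Property 5.

### H. Hide the remaining difference in the noise

Under both $P_0$ and $P_\theta$, the matrix $\mathbf S$ is a Haar rotation of its eigenvalues. It therefore suffices to compare the laws of the singular values at time $2\tau$.

Let $\mathbf D$ and $\mathbf D'$ be the $d\times n$ diagonal matrices with diagonals $s(\tau)$ and $s'(\tau)$. Gaussian increments are invariant under rotations on both sides. The two laws are thus those of the singular values of

$$
\mathbf D+\sqrt{\tau/d}\,\mathbf Z\qquad\text{and}\qquad\mathbf D'+\sqrt{\tau/d}\,\mathbf Z,
$$

where $\mathbf Z$ is an independent standard Gaussian matrix.

Given $(\mathbf D,\mathbf D')$, let $Q$ and $Q'$ be the Gaussian laws of these two matrices. Then

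$$
\int\Big(\frac{\mathrm dQ'}{\mathrm dQ}\Big)^2\mathrm dQ
=\exp\Big(\frac{d\,\|\mathbf D-\mathbf D'\|_F^2}\tau\Big)=e^{\Phi(\tau)/\tau}.
$$

On the event of Property 5, the Cauchy–Schwarz inequality gives

$$
\int F\,\mathrm dQ'\le e^{\Phi_0/(2\tau)}\Big(\int F\,\mathrm dQ\Big)^{1/2}\qquad\text{for all }0\le F\le1 .
$$

Take $F$ to be the conditional probability of $\mathcal E$ given the singular values. Averaging over $(\mathbf D,\mathbf D')$ and applying Jensen's inequality gives

$$
P_\theta(\mathcal E)\le e^{\Phi_0/(2\tau)}\sqrt{P_0(\mathcal E)}+o(1).
$$

Exchanging $Q$ and $Q'$ gives the other inequality. This proves Theorem 3(a). ∎

## IV. Qualitative analysis

This section draws consequences of the main results. Statements about arbitrary estimators and tests assume that $\mathcal F_1$ and $\mathcal F_3$ are Gaussian.

### A. Dependence on the signal amplitude

Recovery from $\mathbf S$ is positive exactly when $1/\theta^2=g(x)$ for some $x>0$ with $A(x)>0$. Each component of this set of $x$ gives an open window of amplitudes. By Property 1, the windows occur in the same order as the components and have disjoint closures.

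As $\theta$ grows, the informative component therefore moves toward the top of the spectrum. Every change in its position passes through an interval of amplitudes, of positive length, on which all estimators based on $\mathbf S$ fail. The signal is still detectable on these intervals, because Property 3 applies at any $x$ from an earlier window.

There can be as many as $L$ windows. Suppose $c(1-p_1)<1$, and let all the ratios $\sigma_{\ell+1}/\sigma_\ell$ grow. Then

$$
A(\sigma_\ell\sigma_{\ell+1})\to1-c(p_{\ell+1}+\dots+p_L)>0,
$$

so $A$ takes positive values between every two consecutive poles.

These failures are caused by forming $\mathbf S$. With access to the individual samples, optimally weighted PCA has an outlier and positive recovery whenever $\theta^4\sum_\ell c_\ell/v_\ell^2>1$ [3]. Since $A(\alpha)=0$, the Cauchy–Schwarz inequality gives

$$
\theta_*^{-4}=g(\alpha)^2\le\sum_\ell\frac{c_\ell}{v_\ell^2}.
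$$

Equality requires $(\alpha-v_\ell)/v_\ell^2$ to be a positive constant, which forces $L=1$. So every heteroscedastic profile has a range of amplitudes in which the samples permit recovery while $\mathbf S$ is contiguous to pure noise.

### B. Dependence on the variance of a few samples

For the leading component, [1] observed that the largest noise variance seems to matter most. For the best component, a few very noisy samples are harmless. The damage comes from a few samples whose variance matches the informative root.

**Corollary 1.** *Suppose $r_*>0$, with informative root $\beta$. Replace each $p_\ell$ by $(1-\epsilon)p_\ell$, and give the remaining fraction $\epsilon$ of the samples a variance $v>0$. Let $r_*(\epsilon)$ be the resulting optimal recovery. If $v\ne\beta$, then $r_*(\epsilon)\to r_*$ as $\epsilon\downarrow0$. If $v=\beta$, then $r_*(\epsilon)=0$ for all sufficiently small $\epsilon>0$.*

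*Proof.* Write $A_\epsilon$ and $B_\epsilon$ for the new functions. If $v\ne\beta$, the simple root $\beta$ and its recovery vary continuously with $\epsilon$. By Theorem 1, no other root is informative.

If $v=\beta$, then

$$
\epsilon^{-1/2}B_\epsilon(\beta+\sqrt\epsilon\,\xi)\to B'(\beta)\xi-\frac{c\theta^2}\xi
$$

locally uniformly in $\xi\ne0$. So $B_\epsilon$ has two roots with $\xi^2\to c\theta^2/B'(\beta)$. By (1) and the identity $\beta B'(\beta)/\theta^2=g(\beta)+q(\beta)$, the value of $A_\epsilon$ at both roots tends to

$$
A(\beta)-\frac{\beta^2B'(\beta)}{\theta^2}=1-c-2\beta q(\beta)<0 .
$$

The remaining $L-1$ roots tend to the other roots of $B$, at which $A<0$ by Theorem 1. ∎

For example, homoscedastic data with $c=10$ and $\theta=\sigma_1=1$ have $\beta=11$ and recovery $0.818$. Giving a sufficiently small fixed fraction of the samples variance $1000$ barely changes the optimal recovery. Giving them variance $11$ reduces it to zero.

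### C. Dependence on the sample-to-dimension ratio

The roots need not exclude one another when $c<1$. For any such $c$, take $L=2$ and $p_2>c$. Fix $v_2$, and let $v_1\to0$ and $\theta\to\infty$. Then $\beta_1\to p_1v_2$ and $\beta_2\to\infty$, so

$$
A(\beta_1)\to1-\frac c{p_2}>0,\qquad A(\beta_2)\to1 .
$$

Thus the bound $1$ in the hypothesis $c>1$ of Theorem 1 cannot be lowered.

## V. Discussion and extensions

The two rational functions of [1] describe both recovery and detection from the sample covariance. The roots of $B$ give the optimal recovery, and the smallest positive root of $A$ gives the detection threshold. When the leading component fails, either the most isolated component succeeds or, in the Gaussian model, no function of the sample covariance does.

The results are asymptotic, and several cases remain open. Theorem 3 does not cover $\theta=\theta_*$. Its second part assumes that $\alpha$ is simple, and its test uses the exact number of samples at each noise level. The lower bounds use an isotropic signal direction, so a structured direction, such as a sparse one, might be recoverable between the windows. Natural next steps are subspaces of higher dimension and the exact power of the best test below $\theta_*$. The coupling in Parts G and H uses no formula for the eigenvalue density, so it may also apply to other noise models that contain a small white Gaussian component.
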